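# Convergence of Normalized Inference Learning at Every Learning Rate in Deep Linear Networks with Noiseless Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference learning (IL) is a local alternative to backpropagation (BP). In simulations, IL with normalized weight updates tolerates a very wide range of learning rates, and this has been attributed to its similarity to implicit stochastic gradient descent (implicit SGD). We prove global convergence with no upper limit on the learning rate for a normalized form of IL with exact inference. Our setting is a linear network of any depth, trained one example at a time on noiseless, persistently exciting data. With one output and any widths, IL converges geometrically to zero loss from almost every initialization, provided the examples with nonzero labels supply the excitation. With several outputs and non-increasing widths after the input layer, it converges from an explicit open set of initializations. From an orthogonal initialization with zero first layer, the number of examples needed is polynomial in the depth, uniformly over learning rates bounded away from zero. Implicit SGD does not explain these results. On a two-example problem covered by our theorem, both BP and exact implicit SGD fail from open sets of initializations at every learning rate.

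## 1 Introduction

Deep networks are usually trained with BP, which has no evident implementation in cortical circuits. IL, the learning algorithm of predictive coding networks [1, 2], uses only local quantities. It lets neuron activities relax to an equilibrium and then changes each weight according to the activity and error at its two ends.

Alonso, Millidge, Krichmar and Neftci [3] argued that IL approximates implicit SGD. Guided by this, they combined IL with the normalized least mean squares (NLMS) rule. The resulting algorithm trained at all the learning rates they tested, from 0.01 to 100, whereas BP failed at 0.1. They suggested that such stability could allow the brain to learn while its plasticity fluctuates.

Their stability results concern a single update on a single example. They leave open whether IL learns a whole data set at an arbitrary learning rate. At a large learning rate, each update nearly fits the current example and moves every layer to do so, which can undo earlier learning. In a convex problem with noiseless data, the distance to a solution still decreases. That argument is unavailable in a deep network.

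In this paper, we answer the question for deep linear networks on noiseless, persistently exciting data. We study a normalized form of IL with exact inference, which we call IL-N. 1) We show that the layer imbalances, which gradient flow conserves, increase monotonically under IL-N at any step size. 2) We prove our main result: with one output, and excitation supplied by examples with nonzero labels, IL-N converges to zero loss at every learning rate, depth and width, from almost every initialization. 3) For several outputs and non-increasing widths, we prove convergence from an open set of initializations. For one explicit initialization in this set, we give a sample bound that is polynomial in depth and does not deteriorate as the learning rate grows. 4) We show that the main result is false for both BP and implicit SGD.

## 2 Related Works

The interpretation of IL as implicit SGD was introduced in [3] and developed in [4]. Millidge et al. [5] studied convergence of predictive coding to critical points with small learning rates. Innocenti et al. [6] analyzed saddles of the equilibrated energy of deep linear networks. Oliviers et al. [7] recently determined when the change in output is aligned with the output error. These works do not give global convergence for large discrete updates.

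Implicit SGD is known to be robust to its step size on convex problems [8, 9]. For weakly convex losses, the recent analysis of Schaipp et al. [10] requires a step size below the reciprocal of the weak convexity constant and bounds a stationarity measure.

Gradient descent on deep linear networks converges from nearly balanced initializations with a deficiency margin [11], and from the zero-asymmetric initialization in time polynomial in depth [12]. Nguegnang et al. [13] treat almost every initialization, allowing a limit of deficient rank beyond two layers. Zhang and Peyré [14] recently obtained global rates for two layers under a spectral condition. All of these discrete-time results limit the step size. We know of no earlier theorem that removes this limit for online training of all layers of a deep linear network.

Several of our tools are borrowed. Conservation of imbalance under gradient flow appears in [15, 16], and spectral conditions on the imbalance give convergence rates in [14, 17]. Our Lemma A.2 adapts the alignment argument of Ji and Telgarsky [18]. The initialization in Theorem 4.3 mirrors that of [12]. The log-determinant estimate is of the kind used by Lai and Wei [19], and excitation conditions are classical in adaptive filtering [20]. The way IL-N mixes old and new weights is that of the Itoh–Abe discrete gradient [21].

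## 3 Background and Notation

### 3.1 Notation

The network has $N\ge2$ weight matrices $\theta=(W_0,\dots,W_{N-1})$ and no biases. Norms are Euclidean or Frobenius unless marked otherwise. A superscript $+$ denotes a value after one update, $\dagger$ is the pseudo-inverse, and $b$ is the training iteration.

| Term | Description |
|---|---|
| $W_n\in\mathbb R^{d_{n+1}\times d_n}$ | Weights leaving layer $n$ |
| $\hat h_n$ | Activity of layer $n$ after inference |
| $e_n=\hat h_n-W_{n-1}\hat h_{n-1}$ | Local error |
| $G_n=W_{N-1}\cdots W_n$, with $G_N=I$ | Map from layer $n$ to the output |
| $P=G_0$ | Input–output map |
| $D_n=W_n^TW_n-W_{n-1}W_{n-1}^T$ | Imbalance at hidden layer $n$, $1\le n<N$ |

### 3.2 Normalized Inference Learning

Given an example $(x,y)$, IL sets $\hat h_0=x$ and relaxes the other activities on the energy
$$F=\tfrac12\|y-\hat h_N\|^2+\sum_{n=1}^N\tfrac{\gamma_n}{2}\|e_n\|^2 .$$
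The NLMS rule then applies $\Delta W_n=e_{n+1}\hat h_n^T/\|\hat h_n\|^2$. For a learning rate $\alpha>0$ we take
$$\gamma_n=\frac1{\alpha\|\hat h_{n-1}\|^2}.$$
With these weights, the value of $F$ is the proximal loss $\frac12\|y-P^+x\|^2+\frac1{2\alpha}\|\Delta\theta\|^2$, which implicit SGD minimizes [3].

As usual in predictive coding, we treat the $\gamma_n$ as gains on the errors and do not differentiate them. Differentiating them would add an activity decay term. In terms of $\delta_n=\alpha\gamma_ne_n$, the equilibrium conditions take the following form, which also makes sense when an activity vanishes.

**Definition 3.1.** *Normalized Inference Learning (IL-N).* Find a solution of
$$\hat h_0=x,\quad \hat h_{n+1}=W_n\hat h_n+\|\hat h_n\|^2\delta_{n+1},\quad \delta_N=\alpha(y-\hat h_N),\quad \delta_n=W_n^T\delta_{n+1}\ \ (1\le n<N), \tag{1}$$
and update every layer by
$$\Delta W_n=\delta_{n+1}\hat h_n^T. \tag{2}$$

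A solution always exists (Lemma A.1). If there are several, any measurable choice based on the initialization and the data seen so far is allowed.

### 3.3 Data Streams

We assume throughout that
$$y_b=W^*x_b,\qquad \|x_b\|=1,\qquad \alpha_b\ge\alpha_{\min}>0,$$
for a fixed matrix $W^*$. Replacing $(x,y,\alpha)$ by $(x/\|x\|,\,y/\|x\|,\,\alpha\|x\|^2)$ leaves the update unchanged, so inputs with norms between two positive constants are also covered. The stream $(x_b,\alpha_b)_{b\ge0}$ may be random, with a law that does not depend on $\theta_0$.

Divide time into blocks $B_j=\{jT,\dots,jT+T-1\}$, and let $\mathcal F_j$ be the history of the stream before block $j$.

**Definition 3.2.** Given $\kappa>0$, block $j$ is *good* if $\sum_{b\in B_j}x_bx_b^T\succeq\kappa I$. The stream is *exciting* if there are $T,\kappa,q>0$ such that every block $j$ is good with probability at least $q$ given $\mathcal F_j$. It is *label-exciting* if this holds with $\|y_b\|^2x_bx_b^T$ in place of $x_bx_b^T$.

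Independent sampling from a fixed distribution, cycling through a data set, and reshuffling each epoch are all exciting if the inputs span $\mathbb R^{d_0}$. They are label-exciting if the inputs with nonzero labels span it.

## 4 Theoretical Results

### 4.1 A Monotonicity Law

Equations (1) and (2) give $\hat h_{n+1}=W_n^+\hat h_n$. As observed in [3], the inferred activities are the feedforward activities of the updated network. The errors, however, travel back through the old weights. This combination has an exact consequence.

**Proposition 4.1.** *For every example, learning rate and hidden layer, an IL-N update satisfies*
$$D_n^+-D_n=\Delta W_n^T\Delta W_n+\Delta W_{n-1}\Delta W_{n-1}^T\succeq0. \tag{3}$$

*Proof.* Let $X=\delta_n\hat h_n^T+\hat h_n\delta_n^T$. Since $W_n^T\delta_{n+1}=\delta_n$, the change in $W_n^TW_n$ is $X+\Delta W_n^T\Delta W_n$. Since $W_{n-1}^+\hat h_{n-1}=\hat h_n$, the change in $W_{n-1}W_{n-1}^T$ is $X-\Delta W_{n-1}\Delta W_{n-1}^T$. Subtract. ∎

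Write $A$ and $B$ for the two terms on the right of (3). The same calculation distinguishes the three algorithms.

| Algorithm | Activities use | Errors use | $D_n^+-D_n$ |
|---|---|---|---|
| BP (explicit SGD) | old weights | old weights | $A-B$ |
| Implicit SGD | new weights | new weights | $B-A$ |
| IL-N | new weights | old weights | $A+B$ |

### 4.2 Main Results

We say that a run *converges geometrically to zero loss* if $\|\theta_b-\theta_\infty\|=O(e^{-cb})$ for some $\theta_\infty$ with $P(\theta_\infty)=W^*$ and some $c>0$. The constants may depend on the run.

**Theorem 4.1.** *Let $d_N=1$, with arbitrary depth and arbitrary other widths. Suppose the stream is label-exciting and the learning rates lie in any fixed interval $[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$.*

*(a) For every $\theta_0$, almost surely the weights of IL-N stay bounded, and either the run converges geometrically to zero loss or $P_b\to0$.*

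*(b) For Lebesgue-almost every $\theta_0$, the run almost surely converges geometrically to zero loss.*

The proof is in Appendix D. The theorem needs no balance, width or smallness condition, and the learning rate may change by orders of magnitude between examples.

For several outputs we impose a condition at initialization. Let $\lambda_i$ denote the $i$-th largest eigenvalue.

**Theorem 4.2.** *Suppose the stream is exciting, $d_1\ge\dots\ge d_N$, and the initial imbalances satisfy*
$$\mu_n:=\sum_{l=1}^n\lambda_{d_{l+1}}(D_l)>0\qquad(1\le n<N). \tag{4}$$
*Then IL-N almost surely converges geometrically to zero loss. The learning rates need not be bounded above.*

Condition (4) is open and does not involve the target. If $N=2$ and $d_1\ge d_0+d_2$, it holds for almost every initialization by Sylvester's law of inertia. At any depth it holds, with $\mu_n=1$, for the initialization in the next theorem.

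**Theorem 4.3.** *Suppose the stream is exciting and $d_1\ge\dots\ge d_N$. Initialize $W_0=0$ and give each other $W_n$ orthonormal rows. There is a universal polynomial such that, for $\varepsilon,\eta\in(0,1)$, with probability at least $1-\eta$, IL-N satisfies $\|P_b-W^*\|\le\varepsilon$ for all*
$$b\ \ge\ \mathrm{poly}\big(N,d_N,\|W^*\|,\alpha_{\min}^{-1},T,\kappa^{-1},q^{-1},\eta^{-1}\big)\,\log(2/\varepsilon).$$
*The bound involves neither the hidden widths nor an upper limit on the learning rates.*

Theorems 4.2 and 4.3 are proved in Appendix C.

All three theorems rest on the same mechanism. As long as the upper layers transmit errors, an error at layer 2 increases the log-determinant of a shifted copy of $D_1$. This quantity can grow only logarithmically in time, so the upper layers are nearly still during most blocks. In those blocks the first layer behaves like a single NLMS filter and approaches a solution. Near a solution, all layers together contract the error. With one output, (3) also shows that a network which keeps making substantial updates must eventually transmit errors.

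Neither form of SGD satisfies Theorem 4.1(b).

**Theorem 4.4.** *Take widths $(d_0,d_1,d_2)=(2,1,1)$ and the two examples $((1,0),1)$ and $((0,1),-1)$. For every constant learning rate $\alpha>0$ there are nonempty open sets $\Omega,\Omega'$ of initializations with the following properties, for every order of presentation.*

*(a) From $\Omega$, implicit SGD, computed by global minimization of the proximal loss, has error at least $1$ on one of the two examples at every iteration.*

*(b) From $\Omega'$, the weights of BP diverge.*

The proof is in Appendix E. Under cyclic or uniformly random presentation, IL-N solves this problem from almost every point of both sets.

## 5 Limitations

Our theorems concern linear networks, noiseless labels, mini-batch size 1 and inference run to equilibrium. We count examples and do not bound the relaxation time. For several outputs at general depth, convergence from almost every initialization remains open.

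IL-N is also not identical to the algorithm simulated in [3]. Both omit activity decay and use the same output gain. Those simulations use constant hidden gains, however, while (3) needs the normalized ones.

## 6 Discussion

In the setting studied here, the stability proposed in [3] extends from one update to the whole course of learning. Its source differs from the one proposed there. Making IL agree exactly with implicit SGD changes a sign in (3), and Theorem 4.4 shows that convergence can then fail. Closeness to implicit SGD is therefore not always the right design goal for a local rule. The property our proofs use is that activities anticipate the new weights while errors pass through the current ones.

# Appendices

## A Preliminaries

### A.1 Equilibria

**Lemma A.1.** *System (1) has a solution, and every solution satisfies*
$$\mathcal E:=\delta_N^T(y-Px)=\|\delta_N\|^2/\alpha+\|\Delta\theta\|^2. \tag{5}$$

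*Proof.* For a trial value $\lambda$ of $\delta_N$, put $\delta_n=G_n^T\lambda$ and compute the activities forward. Then
$$\hat h_N(\lambda)=Px+\sum_{n=0}^{N-1}\|\hat h_n(\lambda)\|^2G_{n+1}G_{n+1}^T\lambda. \tag{6}$$
The continuous field $V(\lambda)=\lambda/\alpha+\hat h_N(\lambda)-y$ satisfies $\lambda^TV(\lambda)>0$ when $\|\lambda\|>\alpha\|y-Px\|$. By Brouwer's theorem it has a zero, and its zeros are the solutions of (1). At a zero, the equation $\lambda^TV(\lambda)=0$ is (5). ∎

We also use a telescoping identity. If $h'_n$ are the feedforward activities of another network $\theta'$ on input $x$, then
$$(P'-P)x=\sum_{n=0}^{N-1}G_{n+1}(W'_n-W_n)h'_n. \tag{7}$$

### A.2 Alignment and Regularity

Let $\beta_n$ be the sum of the absolute values of the negative eigenvalues of the initial $D_n$, and put $\beta=\sum_n\beta_n$. By (3), at every iteration and for every orthogonal projector $\Pi$,
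$$\operatorname{tr}(\Pi D_n)\ge-\beta_n. \tag{8}$$
Let $\Pi_n$ be the orthogonal projector onto the row space of $G_n$.

**Lemma A.2.** *Every iterate satisfies $\|(I-\Pi_{n+1})W_n\|^2\le\beta$ for $0\le n<N$.*

*Proof.* The left side is zero for $n=N-1$. For $n\ge1$, the identity $G_{n+1}W_n(I-\Pi_n)=0$ gives $\Pi_{n+1}W_n(I-\Pi_n)=0$. Applying (8) to $I-\Pi_n$ yields
$$\|(I-\Pi_n)W_{n-1}\|^2\le\|W_n(I-\Pi_n)\|^2+\beta_n\le\|(I-\Pi_{n+1})W_n\|^2+\beta_n.$$
Induct downward on $n$. ∎

**Definition A.1.** For $\Lambda\ge1$, a network is *$\Lambda$-regular* if:

- **(R1)** $\|G_n^Tz\|\le\Lambda\|G_l^Tz\|$ for all $z$ and $1\le l\le n\le N$.
- **(R2)** For all vectors $z_n\in\mathbb R^{d_n}$,
$$\max_n\|z_n\|\le\Lambda\Big(\|z_0\|+\|z_N\|+\sum_{n=0}^{N-1}\|z_{n+1}-W_nz_n\|\Big).$$

Condition (R1) implies that $G_l$ has full row rank and that $\|G_l^\dagger G_n\|_{\rm op}\le\Lambda$ for $1\le l\le n\le N$. Regular networks can have arbitrarily large weights.

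**Lemma A.3.** *Let $0<\mu\le1$. If an iterate satisfies $\|G_n^Tz\|\ge\mu\|G_{n+1}^Tz\|$ for all $z$ and $1\le n<N$, then it is $\Lambda$-regular, with $\Lambda$ depending only on $\mu,\beta,N$.*

*Proof.* (R1) holds with constant $\mu^{-N}$. For (R2), put $\xi_l=z_{l+1}-W_lz_l$, so that $z_N=G_nz_n+\sum_{l\ge n}G_{l+1}\xi_l$. For $n\ge1$, multiplying by $G_n^\dagger$ gives
$$\|\Pi_nz_n\|\le\mu^{-N}\Big(\|z_N\|+\sum_l\|\xi_l\|\Big).$$
Lemma A.2 gives $\|(I-\Pi_n)z_n\|\le\sqrt\beta\,\|z_{n-1}\|+\|\xi_{n-1}\|$. Induct upward on $n$. ∎

### A.3 Good Blocks

Let $\chi_j$ be the indicator that block $j$ is good. By Azuma's inequality,
$$\Pr\Big(\sum_{j<J}\chi_j<qJ/2\Big)\le e^{-q^2J/8}. \tag{9}$$
In particular, good blocks almost surely have positive lower density.

If $a_j\in[0,1]$ is $\mathcal F_j$-measurable, then almost surely
$$\sum_ja_j\chi_j<\infty\ \Longrightarrow\ \sum_ja_j<\infty. \tag{10}$$
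Indeed, $\prod_{j<J}(1-a_j\chi_j/2)/(1-qa_j/2)$ is a nonnegative supermartingale, so it is almost surely bounded. If the first sum is finite, the product of the numerators has a positive limit. The product of the denominators then cannot tend to zero.

## B Convergence Along Regular Trajectories

In this section the stream is exciting, $\Lambda$ is fixed, and "regular" means $\Lambda$-regular. The letter $C$ denotes constants, at least 1, that are bounded by universal polynomials in
$$\Lambda,\ \beta,\ N,\ d_1,\ \|W^*\|,\ \alpha_{\min}^{-1},\ T,\ \kappa^{-1},\ q^{-1}.$$
The letters $c,c_1$ denote reciprocals of such constants. They depend neither on the size of the current weights nor on an upper bound for $\alpha$.

For a regular iterate define
$$E=G_1^\dagger(W^*-P),\qquad m=\|E\|,\qquad U=W_0+E=G_1^\dagger W^*+(I-\Pi_1)W_0.$$
Thus $E$ is the smallest change of the first layer that gives zero loss. We have $G_1U=W^*$, and $\|U\|\le C$ by (R1) and Lemma A.2. Also put
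$$\zeta=\min(1,\|\delta_2\|),\qquad H=D_1+(1+\beta)I\succeq I.$$

### B.1 One Update

**Lemma B.1.** *If $\theta$ and $\theta^+$ are regular, then:*

1. *$\|\delta_n\|\le\Lambda\|\Delta W_0\|\le\Lambda\sqrt{\mathcal E}$ and $\|\hat h_n\|\le C(1+\|\delta_2\|)$ for all $n$.*
2. *$\mathcal E\le m^2$ and $m^+\le\sqrt{m^2-\mathcal E}+C\zeta$.*
3. *$\zeta^2\le C(\log\det H^+-\log\det H)$.*

*Proof.* (1) Since $\delta_n=G_n^T\delta_N$, (R1) gives $\|\delta_n\|\le\Lambda\|\delta_l\|$ for $l\le n$. Also $\|\delta_1\|=\|\Delta W_0\|\le\sqrt{\mathcal E}$ by (5). The $\hat h_n$ are feedforward activities of $\theta^+$, so (R2) gives $\|\hat h_n\|\le\Lambda(1+\|y-\delta_N/\alpha\|)\le C(1+\|\delta_2\|)$.

(2) We have $\langle E,\Delta W_0\rangle=\delta_N^TG_1Ex=\mathcal E$. Hence
$$\|E-\Delta W_0\|^2=m^2-2\mathcal E+\|\Delta W_0\|^2\le m^2-\mathcal E.$$
From $W^*-P^+=G_1^+(E-\Delta W_0)-(G_1^+-G_1)U$ we get
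$$E^+=\Pi_1^+(E-\Delta W_0)-\Xi,\qquad \Xi=(G_1^+)^\dagger(G_1^+-G_1)U.$$
It remains to show that $\|\Xi\|\le C\zeta$. First, $\Xi=\Pi_1^+U-(G_1^+)^\dagger W^*$, so $\|\Xi\|\le C$. Second, telescoping gives
$$\Xi=\sum_{n=1}^{N-1}(G_1^+)^\dagger G_{n+1}^+\,\Delta W_n\,U_n,\qquad U_1=U,\quad U_{n+1}=W_nU_n.$$
Apply (R2) with $z_0=0$ and $z_n=U_nv$ for a unit vector $v$. Since $U_N=W^*$, this gives $\|U_n\|_{\rm op}\le C$. By part 1 and its proof, $\|\Xi\|\le C\|\delta_2\|(1+\|\delta_2\|)$. Use the first bound if $\|\delta_2\|\ge1$ and the second otherwise.

(3) We may assume $\delta_2\ne0$. Let $v=G_1^\dagger G_2\delta_2$, so $\|v\|\le\Lambda\|\delta_2\|$. Since $G_2W_1v=G_2\delta_2$ and $\delta_2$ lies in the row space of $G_2$, we have $\Pi_2W_1v=\delta_2$. Therefore $\delta_1^Tv=\|\delta_2\|^2$. By Lemma A.2,
$$v^THv\le\|W_1v\|^2+(1+\beta)\|v\|^2\le\|\delta_2\|^2+(1+2\beta)\|v\|^2\le C\|\delta_2\|^2.$$
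Cauchy–Schwarz now gives $\delta_1^TH^{-1}\delta_1\ge c\|\delta_2\|^2$. By (3), $H^+\succeq H+\delta_1\delta_1^T$. So $\log\det H$ increases by at least $\log(1+c\|\delta_2\|^2)\ge c\zeta^2/2$. ∎

### B.2 Approaching a Solution

Call block $j$ *regular* if $\theta_b$ is regular for $jT\le b\le(j+1)T$.

**Lemma B.2.** *If block $j$ is regular and good, and $\zeta_b<1$ throughout it, then $m_{jT}^2\le C\sum_{b\in B_j}\mathcal E_b$.*

*Proof.* Put $s=jT$. For $b\in B_j$, apply (7) to $\theta_s$ and $\theta_{b+1}$:
$$(W^*-P_s)x_b=\delta_N^{(b)}/\alpha_b+\sum_nG_{n+1}^{(s)}\big(W_n^{(b+1)}-W_n^{(s)}\big)\hat h_n^{(b)}.$$
Multiply by $(G_1^{(s)})^\dagger$. By (R1), (5) and Lemma B.1(1), $\|E_sx_b\|\le C\sum_{t\in B_j}\sqrt{\mathcal E_t}$. Finally, $\kappa m_s^2\le\sum_{b\in B_j}\|E_sx_b\|^2$ because the block is good. ∎

**Lemma B.3.** *If the first $J$ blocks are regular, then*
$$\sum_{j<J}\chi_j\min(1,m_{jT})\le C\big(m_0+\sqrt{J\ell_J}\big),\qquad \ell_J=\log(2+J+m_0+\operatorname{tr}H_0).$$

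*Proof.* Lemma B.1(2) gives $\|\Delta\theta_b\|\le m_b\le m_0+Cb$. By (3),
$$\operatorname{tr}H_{JT}\le\operatorname{tr}H_0+JT(m_0+CJT)^2.$$
Since $0\le\log\det H\le d_1\log\operatorname{tr}H$, Lemma B.1(3) gives $\sum_{b<JT}\zeta_b^2\le C\ell_J$. With $Z_j=\sum_{b\in B_j}\zeta_b$, it follows that $\sum_{j<J}Z_j\le C\sqrt{J\ell_J}$. It therefore suffices to prove, and sum over $j$, the inequality
$$m_{(j+1)T}\le m_{jT}-c\chi_j\min(1,m_{jT})+CZ_j. \tag{11}$$

If $\chi_j=0$ or $Z_j\ge1$, then (11) follows from $m^+\le m+C\zeta$. Otherwise, write $m=m_{jT}$. Lemma B.2 supplies $b\in B_j$ with $\mathcal E_b\ge cm^2$. Also $m_b\le m+u$ with $u=CZ_j$. Since $c\le1$,
$$\sqrt{m_b^2-\mathcal E_b}\le\sqrt{(m+u)^2-cm^2}\le(1-c/2)m+2u.$$
Apply Lemma B.1(2) at step $b$ and at the remaining steps of the block to obtain (11). ∎

### B.3 Contraction Near a Solution

Let $\mathcal M=\{\theta:P(\theta)=W^*\}$ and $\rho=\operatorname{dist}(\theta,\mathcal M)$. For a regular iterate, $\rho\le m$.

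**Lemma B.4.** *There are $\rho_*,c_1\in(0,1]$, both at least $1/C$, with the following property. If block $j$ is regular and $\rho_{jT}\le\rho_*$, then $m_b\le C\rho_{jT}$ for $b\in B_j$, and*
$$\rho_{(j+1)T}^2\le(1-c_1\chi_j+c_1q/2)\,\rho_{jT}^2.$$

*Proof.* Consider one update between regular iterates. Let $\theta^\circ\in\mathcal M$ satisfy $r:=\|\theta-\theta^\circ\|\le1/(2\Lambda N)$, and let $h_n^\circ$ be its activities on any unit input. By (R2) for $\theta$,
$$\max_n\|h_n^\circ\|\le\Lambda\big(1+\|W^*\|+Nr\max_n\|h_n^\circ\|\big).$$
Hence $\|W_{n-1}^\circ\cdots W_0^\circ\|_{\rm op}\le C$. By (7),
$$E=\sum_nG_1^\dagger G_{n+1}(W_n^\circ-W_n)W_{n-1}^\circ\cdots W_0^\circ,$$
so $m\le Cr$. By Lemma B.1, $\|\delta_n\|$ and $\|\Delta\theta\|$ are also at most $Cr$.

Now take the current input and put $z_n=\hat h_n-h_n^\circ$. Then
$$z_0=0,\qquad z_N=-\delta_N/\alpha,\qquad z_{n+1}-W_n^+z_n=(W_n^+-W_n^\circ)h_n^\circ.$$
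By (R2) for $\theta^+$, $\|z_n\|\le Cr$. Identity (7) gives $\mathcal E=\sum_n\delta_{n+1}^T(W_n^\circ-W_n)h_n^\circ$. Consequently
$$\langle\theta^\circ-\theta,\Delta\theta\rangle=\mathcal E+\sum_n\delta_{n+1}^T(W_n^\circ-W_n)z_n\ge\mathcal E-Cr^3.$$
Together with $\|\Delta\theta\|^2\le\mathcal E$, this yields
$$\|\theta^+-\theta^\circ\|^2\le r^2-\mathcal E+Cr^3. \tag{12}$$

Choose $\theta^\circ$ nearest to $\theta_{jT}$. If $\rho_*=1/C$ is small enough, induction on (12) shows that $r\le2\rho_{jT}$ throughout the block. Thus $m_b\le C\rho_{jT}$ and $\zeta_b<1$ there. Summing (12), and using Lemma B.2 and $\rho\le m$, gives
$$\rho_{(j+1)T}^2\le(1-c_1\chi_j+C\rho_{jT})\rho_{jT}^2.$$
Decrease $\rho_*$ so that $C\rho_*\le c_1q/2$. ∎

**Proposition B.1.** *Almost surely, if there is a $\Lambda$ such that all sufficiently late iterates are $\Lambda$-regular, then the run converges geometrically to zero loss.*

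*Proof.* By taking a countable union, we may fix an integer $\Lambda$ and the block from which regularity holds. Shift time so that this is block 0, keeping the same $\beta$. Let $R$ be the event that all iterates are regular.

Fix $\eta\in(0,1)$, and let $\tau$ be the first $j$ with $\rho_{jT}^2\le\eta\rho_*^2$. By Lemma B.3 and the positive density of good blocks, $\tau<\infty$ almost surely on $R$.

On $\{\tau<\infty\}$, let $A_i$ be the event that each block $j$ with $\tau\le j<\tau+i$ is regular and has $\rho_{jT}\le\rho_*$. By Lemma B.4,
$$Y_i=(1-c_1q/2)^{-i}\rho_{(\tau+i)T}^2\,\mathbf 1_{A_i}$$
is a nonnegative supermartingale for $(\mathcal F_{\tau+i})_{i\ge0}$. By the maximal inequality, the probability that it ever reaches $\rho_*^2$ is at most $\eta$.

On $R$, outside this exceptional event, induction shows that every $A_i$ holds. Lemma B.4 then gives
$$\max(\rho_b,\|\Delta\theta_b\|)\le m_b\le Ce^{-c(b-\tau T)}\qquad(b\ge\tau T). \tag{13}$$
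So $\theta_b$ converges geometrically to a point of $\mathcal M$. Let $\eta\to0$. ∎

## C Networks with Several Outputs

*Proof of Theorem 4.2.* Since $d_n\ge d_{n+1}$ for $n\ge1$, Weyl's inequality gives
$$\lambda_{\min}(W_nW_n^T)=\lambda_{d_{n+1}}(W_n^TW_n)\ge\lambda_{d_{n+1}}(D_n)+\lambda_{\min}(W_{n-1}W_{n-1}^T).$$
By (3), the eigenvalues of $D_n$ never decrease. Hence $W_nW_n^T\succeq\mu_nI$ at every iteration. Apply Lemma A.3 and Proposition B.1. ∎

*Proof of Theorem 4.3.* We first remove the dependence on width. For $n\ge1$, let $O_n$ be the initial value of $G_n^T$, which has orthonormal columns. For $1\le n<N$, let $K_n=W_n^{(0)}-O_{n+1}O_n^T$. Then $K_nO_n=0$ and $K_n^TO_{n+1}=0$. Initially the weights have the form
$$W_0=O_1\bar W_0,\qquad W_n=O_{n+1}\bar W_nO_n^T+K_n,$$
with $\bar W_0=0$ and $\bar W_n=I$. For weights of this form, (1) places $\delta_n$ and $\hat h_n$ in the range of $O_n$. The form is therefore preserved, and the $\bar W_n$ follow IL-N with the same product $P$. We may thus assume that $d_1=\dots=d_N$ and that initially $W_n=I$ for $n\ge1$.

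Now $\beta=0$, $m_0=\|W^*\|$ and $H_0=2I$. By the preceding proof, the square matrices $W_n$, $n\ge1$, always have all singular values at least 1. This gives (R1) with $\Lambda=1$. It also gives $\|z_n\|\le\|z_{n+1}\|+\|z_{n+1}-W_nz_n\|$ for $n\ge1$, and so (R2) with $\Lambda=1$. All constants of Appendix B are therefore polynomial in the parameters of the theorem.

Take $J=\lceil(C/\eta)^2\rceil$ with $C$ large enough. By (9) and Lemma B.3, with probability at least $1-\eta/2$ some $j<J$ has $\rho_{jT}^2\le\eta\rho_*^2/2$. The proof of Proposition B.1, with $\eta/2$ in place of $\eta$, then shows that with probability at least $1-\eta$, (13) holds with $\tau<J$.

On this event, (13) and $m_b\le m_0+Cb$ bound $\sum_bm_b^2$ by a polynomial in $C/\eta$. Moreover $\|W_0\|\le\|U\|+m$, and the traces of (3) give
$$\|W_n\|^2\le\|W_0\|^2+d_N+2\sum_b\|\Delta\theta_b\|^2.$$
So every layer always has norm at most $K$, for some $K\ge2$ polynomial in $C/\eta$. For $b\ge JT$,
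$$\|P_b-W^*\|=\|G_1^{(b)}E_b\|\le CK^Ne^{-c(b-JT)}.$$
This is at most $\varepsilon$ once $b\ge JT+c^{-1}\big(N\log K+\log(C/\varepsilon)\big)$. ∎

## D Networks with One Output

Here we prove Theorem 4.1. In this section, "good" refers to the label-exciting condition. That condition forces $W^*\ne0$. A good block is also good in the earlier sense, with $\kappa/\|W^*\|^2$ in place of $\kappa$, so Appendix B applies.

Since $G_{n+1}$ is a row vector, $\|G_n\|=\|G_{n+1}\|\,\|\Pi_{n+1}W_n\|$. Lemma A.2 and (8) therefore give
$$\|G_n\|^2\ge(\|W_n\|^2-\beta)\|G_{n+1}\|^2,\qquad \|W_n\|^2\ge\|W_l\|^2-\beta\quad(l\le n). \tag{14}$$

### D.1 Every Initialization

**Lemma D.1.** *Almost surely, $\sum_b\|\Delta\theta_b\|^2<\infty$.*

*Proof.* Consider a run for which the sum diverges, and let $n$ be the first layer with $\sum_b\|\Delta W_n^{(b)}\|^2=\infty$.

Suppose $n\ge1$. By (3), $\|W_n\|^2-\|W_{n-1}\|^2\to\infty$, while $\Delta W_{n-1}\to0$ by the choice of $n$. Using (14) and $\hat h_n=W_{n-1}^+\hat h_{n-1}$, we eventually have
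$$\|\Delta W_n\|=\|\delta_{n+1}\|\|\hat h_n\|\le\frac{\|W_{n-1}^+\|}{\sqrt{\|W_n\|^2-\beta}}\,\|\delta_n\|\|\hat h_{n-1}\|\le2\|\Delta W_{n-1}\|.$$
This contradicts the choice of $n$.

Thus $n=0$, and (3) gives $\|W_1\|\to\infty$. By (14), all late iterates satisfy Lemma A.3 with $\mu=1$. By Proposition B.1, almost every such run converges geometrically, which makes the sum finite. Runs with a divergent sum therefore have probability zero. ∎

*Proof of Theorem 4.1(a).* By Lemma D.1, $\Delta\theta_b\to0$.

We first prove boundedness. Take $\Lambda$ from Lemma A.3 with $\mu=1$, let $C$ bound $\|U\|$ for this $\Lambda$, and put $K=C+1+\sqrt{2\beta+1}$. Consider late blocks that start with $\|W_0\|\ge K$. Throughout such a block $\|W_0\|^2\ge2\beta+1$, so the block is regular by (14). Along these blocks $\zeta_b\to0$ and $\mathcal E_b\to0$, by Lemma B.1(1) and (5). However, $m_{jT}\ge\|W_0\|-\|U\|\ge1$. By Lemma B.2, only finitely many of these blocks are good, and by (10) there are only finitely many of them. Thus $W_0$ is bounded. By (3) and Lemma D.1, each $\operatorname{tr}D_n$ is bounded, so all layers are bounded.

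Next fix a rational $\varepsilon>0$, and consider blocks that start with $\|P\|\ge\varepsilon$ and $\|P-W^*\|\ge\varepsilon$. Since $\|P\|\le\|G_1\|\|W_0\|$, the norm $\|G_1\|$ is bounded below on late blocks of this kind. Hence $|\delta_N|=\|\Delta W_0\|/\|G_1\|\to0$ along them. Now $(W^*-P_{b+1})x_b=\delta_N^{(b)}/\alpha_b$ and $P_{b+1}-P_{jT}\to0$, so
$$\sum_{b\in B_j}|(W^*-P_{jT})x_b|^2\to0.$$
In a good block this sum is at least $\kappa\varepsilon^2/\|W^*\|^2$. By (10), there are only finitely many blocks of this kind.

It follows that $\operatorname{dist}(P_b,\{0,W^*\})\to0$. Since $P_{b+1}-P_b\to0$, either $P_b\to0$ or $P_b\to W^*$. In the second case, every $\|G_n\|$ is eventually bounded above and away from zero. Lemma A.3 and Proposition B.1 then give geometric convergence. ∎

### D.2 Collapse Has Measure Zero

We say that a run *collapses* if $P_b\to0$. We show that such a run contracts volume by only a bounded factor, although it approaches a set of volume zero. Define
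$$g_b^2=\sum_{n=0}^{N-1}\|G_{n+1}^{(b)}\|^2\|\hat h_n^{(b)}\|^2,\qquad\text{so that}\qquad\|\Delta\theta_b\|=|\delta_N^{(b)}|\,g_b.$$
Constants in $O(\cdot)$ may now depend on the run.

**Lemma D.2.** *Almost surely, if the run collapses then $\sum_bg_b^2<\infty$.*

*Proof.* At iteration $jT$, form the positive semidefinite matrix
$$Q_j=\sum_{n=0}^{N-1}\|G_{n+1}\|^2(W_{n-1}\cdots W_0)^T(W_{n-1}\cdots W_0),$$
where the empty product is $I$. Put $k_j^2=\operatorname{tr}Q_j$ and $s_j=\sum_{b\in B_j}\|\Delta\theta_b\|$. By Lemma D.1, $\sum_js_j^2<\infty$. The weights are bounded, and matrix products are Lipschitz on bounded sets, so
$$g_b=(x_b^TQ_jx_b)^{1/2}+O(s_j)\le k_j+O(s_j)\qquad(b\in B_j). \tag{15}$$
Since $|y_b|\le|\delta_N^{(b)}|/\alpha_{\min}+\|P_{b+1}\|$, collapse gives $|y_b|g_b\le O(s_j)+o(1)k_j$. In a good block, therefore,
$$\kappa k_j^2\le\sum_{b\in B_j}y_b^2\,x_b^TQ_jx_b\le O(s_j^2)+o(1)k_j^2.$$
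Thus $\sum_j\chi_jk_j^2<\infty$. Applying (10) with $a_j=\min(1,k_j^2)$ gives $\sum_jk_j^2<\infty$, and (15) finishes the proof. ∎

**Lemma D.3.** *There is a polynomial map $\Psi_b$, whose coefficients are polynomial in $(x_b,\alpha_b)$, such that $\theta_b=\Psi_b(\theta_{b+1})$ for every choice of equilibrium. Along any bounded run, its Jacobian satisfies*
$$\det \mathrm D\Psi_b(\theta_{b+1})=1+O(g_b^2).$$

*Proof.* For a scalar $\lambda$, let $S_\lambda$ be the update (2) with $\delta_N=\lambda$. Perform it in the order $W_0,\dots,W_{N-1}$. The increment $\lambda G_{n+1}^T\hat h_n^T$ of $W_n$ depends only on later layers, which are not yet updated, and on earlier layers, which already are. Each stage is therefore a shear. Hence $S_\lambda$ has Jacobian determinant 1 and an inverse that is polynomial in all variables.

Write $f(\theta)=P(\theta)x$. An IL-N update has $\lambda=\alpha(y-f(\theta^+))$, so we may take
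$$\Psi(\theta^+)=S^{-1}_{\alpha(y-f(\theta^+))}(\theta^+).$$
Differentiating $\theta^+=S_\lambda(\Psi(\theta^+))$ gives
$$\mathrm D\Psi=(\mathrm DS_\lambda)^{-1}\big(I+\alpha\,\partial_\lambda S_\lambda\,\nabla f(\theta^+)^T\big).$$
Since $f(S_\lambda\theta)=\hat h_N(\lambda)$, the determinant is $1+\alpha\,\partial_\lambda\hat h_N$.

Along a bounded run, the activities are bounded, and so is $\lambda$ because $\alpha\le\alpha_{\max}$. From $\partial_\lambda\hat h_0=0$ and
$$\partial_\lambda\hat h_{n+1}=(W_n+2\Delta W_n)\,\partial_\lambda\hat h_n+\|\hat h_n\|^2G_{n+1}^T$$
we get $\|\partial_\lambda\hat h_n\|=O(g_b)$. Also $\|G_{n+1}\|^2\|\hat h_n\|=O(g_b)$. Differentiating (6) now gives
$$\partial_\lambda\hat h_N=g_b^2+2\lambda\sum_{n=0}^{N-1}\|G_{n+1}\|^2\,\hat h_n^T\partial_\lambda\hat h_n=O(g_b^2).\qquad∎$$

*Proof of Theorem 4.1(b).* Fix a realization of the stream, and let $\Phi_b=\Psi_0\circ\dots\circ\Psi_{b-1}$. For positive integers $K,l$, define the compact set
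$$A_{b,K,l}=\{\theta:\ \|\theta\|\le K,\ \|P(\theta)\|\le1/l,\ |\det \mathrm D\Phi_b(\theta)|\le K\}.$$
The change of variables inequality gives
$$\operatorname{vol}\Phi_b(A_{b,K,l})\le K\operatorname{vol}\{\theta:\|\theta\|\le K,\ \|P(\theta)\|\le1/l\}.$$
The right side does not depend on $b$. It tends to zero as $l\to\infty$, because $P$ is a nonzero polynomial map. By Fatou's lemma, the set
$$\mathcal N=\bigcup_K\bigcap_l\liminf_{b\to\infty}\Phi_b(A_{b,K,l})$$
has volume zero.

The relation $\theta_0\in\Phi_b(A_{b,K,l})$ is closed jointly in $\theta_0$ and the first $b$ terms of the stream, so membership in $\mathcal N$ is jointly measurable. By Fubini's theorem, almost every $\theta_0$ lies outside $\mathcal N$ with probability one.

On the other hand, $\theta_0=\Phi_b(\theta_b)$. By part (a), Lemmas D.2 and D.3, and the chain rule, almost every collapsing run has both $\|\theta_b\|$ and $|\det \mathrm D\Phi_b(\theta_b)|$ bounded. Such a run has $\theta_0\in\mathcal N$. For almost every $\theta_0$, collapse therefore has probability zero, and part (a) completes the proof. ∎

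## E Explicit and Implicit SGD Can Fail at Every Learning Rate

*Proof of Theorem 4.4.* Write $W_0=(u_1,u_2)$ and $W_1=w$. The two outputs are $wu_1$ and $wu_2$, with targets $1$ and $-1$.

(a) Choose $K>\sqrt{2+1/\alpha}$ and let
$$\Omega=\{u_1>K,\ u_2>K,\ -1/u_2<w<1/u_1\}.$$
On $\Omega$ the outputs cannot have opposite signs, so one error is at least 1. It suffices to show that $\Omega$ is invariant. By the symmetry $(u_1,u_2,w)\mapsto(u_2,u_1,-w)$, we need only consider an update on the first example. This update leaves $u_2$ unchanged.

Replacing $w$ by $1/u_1$ fits the example with a move of length less than $2/K$. A global minimizer of the proximal loss thus moves by less than $2/K$, so $u_1^+>K-2/K>0$. Its stationarity conditions are
$$w^+=w+\lambda u_1^+,\qquad u_1^+=u_1+\lambda w^+,\qquad\lambda=\alpha(1-w^+u_1^+).$$

If $\lambda\le0$, then $w^+u_1^+\ge1$, $w\ge w^+>0$ and $u_1\ge u_1^+$. This contradicts $wu_1<1$. Hence $\lambda>0$, that is, $w^+<1/u_1^+$.

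If $w^+\le0$, then $\lambda\ge\alpha$, and so $w^+>-1/K+\alpha(K-2/K)>0$, a contradiction. Hence $w^+>0$ and $u_1^+>u_1$, and the new weights lie in $\Omega$.

(b) Choose $K\ge1$ with $\alpha(K^2-K)\ge3$, and let $\Omega'=\{|u_1|,|u_2|,|w|>K\}$. A BP update on example $i$ gives $w^+=w+\alpha(\pm1-wu_i)u_i$, so
$$|w^+|\ge|w|\,(\alpha u_i^2-\alpha|u_i|-1)\ge2|w|.$$
In the same way $|u_i^+|\ge2|u_i|$. Thus $\Omega'$ is invariant, and $|w|$ at least doubles at every iteration. ∎
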